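# How Much Trust Can Cumulative Ballots Bear? Critical Weights in Fine-Grained Liquid Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In fine-grained liquid democracy for cumulative ballots, a voter reserves part of her support for a bundle of candidates and lets a delegate influence how it is split. Under the weighted convex combinations rule of Köppe, Koutecký, Sornat and Talmon, a weight says how much she trusts the delegate relative to her own default. Such delegations can always be resolved, but sometimes in several ways. We ask how large the weights may be if the ballots are always to determine the outcome.

For every bound $s$ on the bundle size we identify the critical weight $w_s$. If all weights are at most $w_s$, then the resolution is unique, simple iteration converges to it, and an $\epsilon$-weak approximation takes time polynomial in the input size and $1/\epsilon$. Under any larger cap there can be exponentially many resolutions, and weak approximation is PPAD-complete for a constant $\epsilon$ depending on $s$ and the cap. We prove that $w_s=1$ exactly when $s\le4$, and that $w_s\sim \frac{e^2}{4}\ln^2 s/(s(\ln\ln s)^2)$. Even-split defaults raise the critical weight by a factor tending to 4.

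## 1 Introduction

We begin with the setting and our question. We then describe the answer, its relation to earlier work, and the ideas of the proof.

**Fine-grained liquid democracy (FGLD).** Liquid democracy lets voters delegate transitively. In its fine-grained form, introduced for rankings by Brill and Talmon [3], different parts of one ballot may go to different delegates. The parts interact, so following the delegations becomes a problem in its own right.

**FGLD for cumulative ballots (CBs).** A cumulative ballot divides one unit of support among the candidates. Köppe et al. [7] let each voter partition the candidates into bundles and name a budget and a delegate for each. Of their four notions of proportionality they favour *weighted convex combinations* (WCC). Here the voter takes her default split of the bundle, adds $w$ times her delegate's support, and rescales the sum to her budget. A resolution of all delegations is a fixed-point of the resulting best-response function.

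They show that a fixed-point always exists and can be approximated efficiently when the numbers of voters and candidates are both fixed. By computer search they also find instances, with all weights equal to 10, in which the function is not an $\ell_1$-contraction or has two fixed-points. The choice between fixed-points can decide an election.

**Example 1.** There are voters $v,u$ and candidates $c_1,c_2,c_3$. Voter $v$ delegates $\{c_1,c_2\}$ to $u$, with budget 1 and her whole default on $c_2$. Voter $u$ delegates $\{c_1,c_3\}$ to $v$, with budget 1 and her whole default on $c_3$. Both weights are $w$. If one voter gives $y$ to $c_1$, the other responds with $wy/(1+wy)$. Thus $y=0$ yields a fixed-point, and for $w>1$ so does $y=1-1/w$. For $w=2$, candidate $c_1$ gets nothing in the first and wins in the second.

**How much trust is safe?** A voting platform can cap the weights without restricting who delegates to whom. Which caps guarantee that the ballots determine the outcome?

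Example 1 suggests the cap 1, under which nobody weights a delegate above her own default. We show that this is the exact answer for bundles of at most four candidates, and that it fails for five. In general there is a critical weight $w_s$ for bundles of size at most $s$, given by a variational formula, and

$$w_s\sim\frac{e^2}{4}\cdot\frac{\ln^2 s}{s(\ln\ln s)^2}.$$

Three guarantees hold up to and including this weight and fail beyond it: uniqueness, convergence of simple iteration, and (unless PPAD is solvable in polynomial time) efficient weak approximation. We derive this from a dichotomy that covers general restrictions on bundle sizes, defaults and weights.

**Related work.** The closest work is [7]. We know of no earlier characterization of the weights that ensure uniqueness in its model. That uniqueness and tractability can end at the same point is familiar from the hard-core model, by results of Weitz [11] and Sly [10]. For fixed-point computation, Anagnostides et al. [1] show that performative stability becomes PPAD-hard just beyond the contraction regime. Their reduction may choose the underlying map freely. Here the map is prescribed by (WCC), and the usual contraction test gives the wrong answer: the $\ell_\infty$-norm certifies only weights up to $1/(s-1)$.

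We use four known ideas:

- proving contraction after a change of variables, which is the potential method for correlation decay (see, e.g., [8]);
- exponential tilting on a tree, as in Biggins's analysis of branching random walks [2];
- sharpening a signal by iterating a map with a repelling fixed-point, after Moore and Shannon [9];
- reducing from Pure-Circuit [4].

**Technical overview.** Consider a small change travelling through delegations. One delegation can nearly double its *relative* size, but the *amount* of support carrying the change may shrink at the same time. To sustain a second fixed-point, a feedback loop has to amplify relative changes without losing support.

An exponent $\beta$ acts as an exchange rate between these two quantities. If at some rate no permitted delegation makes a profit, then the best-response function shrinks distances between the $\beta$-th powers of the supports. Our main step is the converse. If at every rate some delegation makes a profit, then two suitably chosen delegations can be stacked into a tree that amplifies relative changes and loses no support. Such trees simulate logical gates. Finding the critical weight then amounts to optimizing over $\beta$.

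**Paper structure.** Section 2 gives the model and Section 3 states the dichotomy, which Section 4 proves. Section 5 evaluates the critical weights. Section 6 treats size-dependent caps, committees of delegates, and a second notion of proportionality.

## 2 Formal Model

We use the model of [7]. There are $n$ voters $V$ and $m$ candidates $C$. Each voter $v$ partitions $C$ into *bundles* $S$, with budgets $b_{v,S}\ge0$ summing to 1. A singleton bundle is a direct vote. A bundle with $|S|\ge2$ is a *delegation*. It has a positive budget, a delegate $\delta(v,S)\ne v$, a weight $w_{v,S}>0$, and a default $\mathbf d_{v,S}\in\mathbb R^S_{\ge0}$ with $\|\mathbf d_{v,S}\|_1=b_{v,S}$. The default is an *even-split* if its entries are equal.

A *solution* is a vector $\mathbf x\in\mathbb R^{nm}_{\ge0}$ with $\|\mathbf x_{v,S}\|_1=b_{v,S}$ for all bundles. The (WCC) best-response function $f$ gives each singleton its budget, and on delegations it is

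$$f(\mathbf x)_{v,S}=\frac{\mathbf d_{v,S}+w_{v,S}\,\mathbf x_{\delta(v,S),S}}{\|\mathbf d_{v,S}+w_{v,S}\,\mathbf x_{\delta(v,S),S}\|_1}\cdot b_{v,S}.\tag{1}$$

It maps the cube $[0,1]^{nm}$ into the set of solutions. *Simple iteration* is the sequence $\mathbf x^{k+1}=f(\mathbf x^k)$. An *$\epsilon$-weak approximation* is a solution with $\|\mathbf x-f(\mathbf x)\|_\infty\le\epsilon$. An *$\epsilon$-strong approximation* is a solution within $\ell_\infty$-distance $\epsilon$ of a fixed-point. In computational statements all input data are rational.

## 3 Policies and Power Metrics

The *type* of a delegation is the pair $(\mathbf p,w)$, where $\mathbf p=\mathbf d_{v,S}/b_{v,S}$ and $w=w_{v,S}$. A *policy* $\mathcal P$ is a non-empty set of types that is closed under permuting $\mathbf p$ and lowering $w$, and in which the rational types are dense. An instance *obeys* $\mathcal P$ if all its types lie in $\mathcal P$. The policy is always fixed and is not part of the input.

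For a type with $\mathbf p=(p_0,\dots,p_r)$ and for $\mathbf z\in\mathbb R_{\ge0}^{r+1}$, put

$$g(\mathbf z)=\frac{p_0+z_0}{1+Z},\qquad Z=z_0+\dots+z_r.$$

If the budget is $b$ and the delegate's support on the bundle is $\mathbf y$, then (1) gives the first candidate of the bundle $b\,g(w\mathbf y/b)$. We have $\partial_0g=(1-g)/(1+Z)$, and $\partial_jg=-g/(1+Z)$ for $j\ge1$. For positive $\mathbf z$ and $\beta\ge0$, define

$$\Lambda_\beta(\mathbf z)=\sum_{j=0}^r|\partial_jg|\Big(\frac{z_j}{g}\Big)^{1-\beta}=\frac{(1-g)z_0^{1-\beta}+g\sum_{j\ge1}z_j^{1-\beta}}{(1+Z)\,g^{1-\beta}}.\tag{2}$$

Two special cases are

$$\Lambda_0=\frac{z_0}{p_0+z_0}+\frac{Z-2z_0}{1+Z},\qquad \Lambda_1=\frac{1+(r-1)g}{1+Z}\le r.\tag{3}$$

In particular, $\Lambda_0>1$ when $z_0=1$ and $z_1$ is large.

Let $L_{\mathcal P}(\beta)$ be the supremum of $w^\beta\Lambda_\beta(\mathbf z)$ over all types in $\mathcal P$ and all positive $\mathbf z$. We call $\mathcal P$ *safe* if $L_{\mathcal P}(\beta)\le1$ for some $\beta\in(0,1]$.

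We will see that $L_{\mathcal P}(\beta)$ is a Lipschitz constant for $f$ in the *power metric*

$$\rho_\beta(\mathbf x,\mathbf x')=\max_{v,c}\big|x_{v,c}^\beta-(x'_{v,c})^\beta\big|.$$

On the cube, $\beta\|\mathbf x-\mathbf x'\|_\infty\le\rho_\beta(\mathbf x,\mathbf x')\le\|\mathbf x-\mathbf x'\|_\infty^\beta$. Our main theorem says that this one-parameter family of metrics certifies every policy that guarantees uniqueness.

**Theorem 1.** *Let $\mathcal P$ be a policy, and consider (WCC) instances that obey it.*

1. *If $\mathcal P$ is safe, then every instance has exactly one fixed-point $\mathbf x^*$, and simple iteration converges to it from every solution. An $\epsilon$-weak approximation can be found in time polynomial in the input size and $1/\epsilon$.*
2. *If $q=L_{\mathcal P}(\beta)<1$ for some $\beta\in(0,1]$, then moreover $\|\mathbf x^k-\mathbf x^*\|_\infty\le q^k/\beta$. An $\epsilon$-strong approximation can be found in time polynomial in the input size and $\log(1/\epsilon)$.*
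3. *If $\mathcal P$ is not safe, then there are constants $m$ and $\epsilon>0$ such that finding an $\epsilon$-weak approximation is PPAD-complete for instances with $m$ candidates. Some such instances have $2^{\Omega(n)}$ fixed-points, and on some, simple iteration fails to converge from a suitable start. If $\mathcal P$ permits only bundles of size at most $s$, one may take $m=s^2+s+1$.*

## 4 Uniqueness and Structure of Solutions

We rely on three published results.

**Proposition 2** (Edelstein [5]). *Let $f$ map a non-empty compact metric space into itself and strictly decrease the distance between any two distinct points. Then $f$ has exactly one fixed-point, and every orbit converges to it.*

**Proposition 3** (Etessami and Yannakakis [6]). *Consider a class of self-maps of explicitly given rational polytopes. If the maps can be evaluated in polynomial time and have Lipschitz constants at most exponential in a polynomial of the input size, then weak approximation is in PPAD.*

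An instance of *Pure-Circuit* consists of nodes and gates, each node being the output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ so that the following hold.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Proposition 4** (Deligkas, Fearnley, Hollender and Melissourgos [4]). *Pure-Circuit is PPAD-complete.*

### Safe Policies

The strict inequality in the next lemma is what allows us to include the critical weight itself.

**Lemma 5.** *Fix a type and $\beta\in(0,1]$ with $M=\sup_{\mathbf z}\Lambda_\beta(\mathbf z)<\infty$. Let $h(\mathbf u)=g(u_0^{1/\beta},\dots,u_r^{1/\beta})^\beta$. Then $|h(\mathbf u)-h(\mathbf u')|<M\|\mathbf u-\mathbf u'\|_\infty$ for all distinct $\mathbf u,\mathbf u'\ge\mathbf 0$.*

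*Proof.* With $z_j=u_j^{1/\beta}$, the chain rule gives $\partial_jh=(z_j/g)^{1-\beta}\partial_jg$. So $\|\nabla h\|_1=\Lambda_\beta\le M$ at positive points. By continuity, $h$ is $M$-Lipschitz on the closed orthant. The gradient formula and the bound on $\Lambda_\beta$ also extend continuously to boundary points with $g>0$.

Suppose that $h(\mathbf u')-h(\mathbf u)=M\|\mathbf u'-\mathbf u\|_\infty>0$. Let $\boldsymbol\zeta=(\mathbf u'-\mathbf u)/\|\mathbf u'-\mathbf u\|_\infty$, and consider $\varphi(t)=h(\mathbf u+t\boldsymbol\zeta)$ on the interval $I=\{t:\mathbf u+t\boldsymbol\zeta\ge\mathbf 0\}$. In the interior of $I$, each coordinate is positive or identically zero. As $\varphi$ is not constant, it is positive and real analytic there. It is affine with slope $M$ between $\mathbf u$ and $\mathbf u'$, and hence on all of $I$. Since $h\le1$, the interval has a right endpoint $t_1$.

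At $t_1$ and at every interior point,

$$M=\nabla h\cdot\boldsymbol\zeta\le\Lambda_\beta\le M.$$

So all these points maximize $\Lambda_\beta$, and they satisfy $\zeta_j\partial_jh\ge0$ for every $j$.

Some coordinate $j$ with $\zeta_j<0$ is positive in the interior and vanishes at $t_1$. In the interior $g<1$, so $j=0$ would give $\zeta_0\partial_0h<0$. Hence $j\ge1$.

If $\beta<1$, raise $z_j$ from $0$ to $\eta$ at the point $t_1$. By (2), this changes $\Lambda_\beta$ by $c\eta^{1-\beta}+O(\eta)$ with $c>0$, so that point is not a maximizer. If $\beta=1$, then by (3) $\Lambda_1$ is strictly decreasing in $z_j$, so the interior points are not maximizers. Both cases give a contradiction. ∎

*Proof of Theorem 1, parts 1 and 2.* The $\beta$-th power of a delegated coordinate of $f$ is $b^\beta h\big((w/b)^\beta\mathbf y^\beta\big)$, with powers taken coordinatewise. The other coordinates are constant. By Lemma 5, $f$ is $L_{\mathcal P}(\beta)$-Lipschitz for $\rho_\beta$, and it strictly decreases distances when $L_{\mathcal P}(\beta)\le1$. Proposition 2 gives uniqueness and convergence.

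If $q<1$, then $\rho_\beta(\mathbf x^k,\mathbf x^*)\le q^k$. Rounding each iterate within the cube to precision $\eta$ adds at most $\eta^\beta/(1-q)$ to this bound. Thus $O(\log(1/\epsilon))$ steps and bits of precision suffice. A last, exact application of $f$ produces a solution.

For the algorithm of part 1, iterate $(1-\gamma)f$ instead, where $\gamma>0$ is small. This map contracts $\rho_\beta$ by the factor $(1-\gamma)^\beta\le1-\beta\gamma$. Its fixed-point $\bar{\mathbf x}$ satisfies $\rho_\beta(\bar{\mathbf x},f(\bar{\mathbf x}))\le\gamma$. After $O(\gamma^{-1}\log\gamma^{-1})$ rounded steps we have $\mathbf x$ with $\rho_\beta(\mathbf x,\bar{\mathbf x})\le\gamma$, and so $\rho_\beta(\mathbf x,f(\mathbf x))\le3\gamma$. Then $f(\mathbf x)$ is a $(3\gamma/\beta)$-weak approximation. ∎

### Unsafe Policies: Building an Amplifier

For the rest of this section, $\mathcal P$ is not safe. We first work with formulas and turn them into elections afterwards.

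A *gate* is a function $G(y_0,\dots,y_r)=b\,g(w\mathbf y/b)$ given by a rational type in $\mathcal P$ and a rational budget $b>0$. It takes values in $[0,b]$, is non-decreasing in $y_0$, and is non-increasing in its other inputs. By (3), it is $wr$-Lipschitz for the $\ell_\infty$-norm, whatever its budget.

A *formula* is a finite tree of gates whose leaves are variables or non-negative rational constants. It is *level* if all its variable leaves lie at the maximum depth.

Fix a rational type $(\mathbf p,\bar w)\in\mathcal P$ with $p_0>0$, and let $\kappa=p_0\bar w$. Given rationals $A,B>0$ with $A\le\kappa B^2$, take the weight $w=A/(p_0B^2)\le\bar w$ and the budget $wB$. With input $y$ in position 1 and the constant 0 elsewhere, this gate computes

$$y\mapsto\frac{A}{B+y}.$$

We call it an *inverter*. In particular, for rational $\mu>0$ and large rational $B$, the map $N_\mu(y)=(B+\mu)/(B+y)$ is an inverter. It sends $\mu$ to 1, and as $B\to\infty$ it tends to 1 uniformly on bounded sets.

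**Lemma 6.** *There is a level formula $F$ in one variable, with an inverter at the root, that is non-decreasing and satisfies $F(1)=1$ and $F'(1)>1$.*

*Proof.* A *setting* is a rational type in $\mathcal P$ together with a positive rational $\mathbf z$. For a setting, put

$$E_j=\frac{|\partial_jg|\,z_j}{g}>0,\qquad R_j=\frac{wg}{z_j},\qquad \phi(\beta)=\sum_jE_jR_j^\beta=w^\beta\Lambda_\beta(\mathbf z).$$

Here $E_j$ is the factor by which a relative change of input $j$ is passed to the output, and $R_j$ is the ratio of the output to input $j$.

*Step 1: choosing two settings.* For every $\beta\ge0$, some setting has $\phi(\beta)>1$.

- For $\beta\in(0,1]$, this holds because $\mathcal P$ is not safe and rational types are dense.
- For $\beta=0$, it follows from (3).
- For $\beta>1$, let $z_1\to0$ with everything else fixed. Then $R_1\to\infty$ and $E_1R_1^\beta\to\infty$.

In the last case, $\ln\phi$ stays positive at all larger exponents and grows at least linearly. Use one such setting for $[2,\infty)$, and cover $[0,2]$ by compactness. We obtain finitely many settings, with $\psi_i=\ln\phi_i$, and an $\eta>0$ such that

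$$\psi(\beta):=\max_i\psi_i(\beta)\ge2\eta(1+\beta)\qquad\text{for all }\beta\ge0.$$

Let $\beta_0$ minimize $\psi(\beta)-\eta\beta$ on $[0,\infty)$. Call $i$ *active* if $\psi_i(\beta_0)=\psi(\beta_0)$. Some active $i$ has $\psi_i'(\beta_0)\ge\eta$. If $\beta_0>0$, some active $i$ also has $\psi_i'(\beta_0)\le\eta$. Hence there are active settings 1 and 2, possibly equal, and $\alpha\in[0,1]$ such that

$$\sigma:=\alpha\psi_1'(\beta_0)+(1-\alpha)\psi_2'(\beta_0)\quad\text{satisfies}\quad\sigma\ge\eta\ \text{ and }\ \beta_0\sigma=\beta_0\eta.$$

*Step 2: the tree.* Build a complete tree with $D$ levels of gates. Use setting 1 on the first $\lfloor\alpha D\rfloor$ levels and setting 2 on the rest. Assign *nominal values* from the top down, starting with 1 at the root. A gate of nominal value $\mu$ receives the budget $\mu/g(\mathbf z)$, and its $j$-th child receives the nominal value $\mu/R_j$. On these inputs $w\mathbf y/b=\mathbf z$, so the gate does output $\mu$.

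For a leaf $\ell$, let $E(\ell)$ and $R(\ell)$ be the products of the $E_j$ and of the $R_j$ along its path. Its nominal value is $1/R(\ell)$. At the nominal values, the derivative of the logarithm of the root with respect to the logarithm of this leaf is $\pm E(\ell)$. The sign is the parity of the number of steps to children $j\ge1$. The root is monotone in the leaf on the whole orthant, in the direction of this sign.

*Step 3: selecting leaves.* Walk down from the root, independently choosing child $j$ with probability $E_jR_j^{\beta_0}e^{-\psi(\beta_0)}$. These probabilities sum to 1 because both settings are active. The walk reaches $\ell$ with probability $E(\ell)R(\ell)^{\beta_0}e^{-D\psi(\beta_0)}$. The random variable $\ln R(\ell)$ has mean $\sigma D+O(1)$ and variance $O(D)$.

Call $\ell$ *good* if $|\ln R(\ell)-\sigma D|\le D^{2/3}$. By Chebyshev's inequality, for large $D$ the walk ends at a good leaf with probability at least $1/2$. Therefore

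$$\Sigma:=\sum_{\ell\text{ good}}E(\ell)\ge\tfrac12\exp\big(D\psi(\beta_0)-\beta_0\eta D-\beta_0D^{2/3}\big)\ge\tfrac12\exp\big(2\eta D-\beta_0D^{2/3}\big).$$

As $D\to\infty$, both $\Sigma$ and the least $R(\ell)$ of a good leaf tend to infinity.

Keep the good leaves of one sign, chosen so that they contribute at least $\Sigma/2$. Replace each kept leaf by the inverter

$$y\mapsto\frac{2/R(\ell)}{1+y},$$

which is available once $2/R(\ell)\le\kappa$. Fix every other leaf at its nominal value. The result is a monotone level formula $F_0$ with $F_0(1)=1$ and $|F_0'(1)|\ge\Sigma/4$.

Finally, apply a fixed inverter $N_1$ once or twice, so that the composition $F$ is non-decreasing. Then $F(1)=1$ and $F'(1)\ge\Sigma/(4(B+1)^2)$, which exceeds 1 for large $D$. ∎

The function $F$ is continuous, positive and bounded. So it has a largest fixed-point $\mathrm{lo}$ in $(0,1)$ and a smallest fixed-point $\mathrm{hi}$ in $(1,\infty)$. It maps $[\mathrm{lo},\mathrm{hi}]$ into itself. Its iterates tend to $\mathrm{lo}$ on $[\mathrm{lo},1)$ and to $\mathrm{hi}$ on $(1,\mathrm{hi}]$.

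**Lemma 7.** *Let $0\le a<a'\le Q$ and $\gamma>0$. There is a level formula $T_{a,a'}$, with the same root gate as $F$, that maps $[0,Q]$ into $[\mathrm{lo},\mathrm{hi}]$, is at most $\mathrm{lo}+\gamma$ on $[0,a]$, and is at least $\mathrm{hi}-\gamma$ on $[a',Q]$.*

*Proof.* Take a rational $\mu\in(a,a')$ and let $J=N_1\circ N_\mu$, with $B$ so large that $J$ maps $[0,Q]$ into $[\mathrm{lo},\mathrm{hi}]$. The map $J$ is increasing and $J(a)<1<J(a')$. So $F^k\circ J$ works for large $k$. ∎

### Unsafe Policies: From Formulas to Elections

Call a formula *guarded* if its root is an inverter, and the parent and grandparent of every variable leaf are inverters other than the root.

**Lemma 8.** *Fix finitely many guarded formulas whose gates have at most $s$ inputs. There is a constant $K$ such that the following holds for every sufficiently small rational $\lambda>0$. Let $\xi_i=\Phi_i(\boldsymbol\xi)$, for $i=1,\dots,n'$, be a system in which each $\Phi_i$ is one of these formulas with renamed variables. In polynomial time one can build an instance obeying $\mathcal P$, with $O(n')$ voters and $s^2+s+1$ candidates, among them voters $v_i$ and a candidate $*$. Writing $\xi_i(\mathbf x)=x_{v_i,*}/\lambda$, it has these properties.*

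1. *Every $\epsilon$-weak approximation satisfies $|\xi_i(\mathbf x)-\Phi_i(\boldsymbol\xi(\mathbf x))|\le K\epsilon/\lambda$ for all $i$.*
2. *Every non-negative solution of the system equals $\boldsymbol\xi(\mathbf x)$ for some fixed-point $\mathbf x$.*
3. *If $\Phi_i$ is level of depth $D$, then simple iteration satisfies $\xi_i(\mathbf x^{k+D})=\Phi_i(\boldsymbol\xi(\mathbf x^k))$.*

*Proof.* Multiply all budgets and constants by $\lambda$, so that each is at most $1/s$. A gate is homogeneous of degree 1 in $(b,\mathbf y)$, so this turns $\Phi_i$ into $\lambda\Phi_i(\cdot/\lambda)$.

The candidate set is the disjoint union of $C_0$, $C_1$ and $\{\circ\}$, where $|C_0|=s^2$, $|C_1|=s$ and $*\in C_1$. Each occurrence of a gate becomes a delegation of some voter, its *holder*. This delegation has the gate's type and budget and an ordered bundle $(c_0,\dots,c_r)$. The *value* of the gate is its holder's support for $c_0$.

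The root of $\Phi_i$ is held by $v_i$, on a bundle inside $C_1$ with $c_0=*$. We continue from the top down. Let a gate $G$ have the bundle $(c_0,\dots,c_r)$. If $G$ has a variable child $\xi_{i'}$, its delegate is $v_{i'}$. Otherwise its delegate is a new voter $u_G$, who acts as follows for each child $j$.

- If the child is a constant, she gives that amount directly to $c_j$.
- If the child is a gate, she holds it on a bundle that starts with $c_j$ and is completed from $C_0\setminus\{c_0,\dots,c_r\}$. As an exception, if this child gate has a variable child, then $*$ is placed in position 1.

Since $|C_0|=s+s(s-1)$, the completions can be chosen pairwise disjoint. Every voter gives her remaining support directly to $\circ$, and gives 0 to all other unused candidates.

We check the exceptional case. The candidate $*$ is introduced only at positions whose child is a leaf, so it is never passed down as the first candidate of a bundle. A gate with a variable child is the only gate child of a non-root inverter $G$. The bundle of $G$ avoids $*$ and has $c_1\in C_0$. So the bundles of $u_G$ are disjoint, and the bundle of the child lies in $C_0\cup\{*\}$. On this bundle, $v_{i'}$ gives $\lambda\xi_{i'}$ to $*$ and 0 to the rest, as the inverter requires.

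Thus the best response for the value of each gate is that gate applied to the values of its children. Property 1 follows by induction on the height, since the Lipschitz constants of gates do not depend on $\lambda$. The same induction gives property 3. For property 2, evaluate all gates at $\lambda\boldsymbol\xi$ and fill each bundle according to (1). ∎

*Proof of Theorem 1, part 3.* Membership in PPAD follows from Proposition 3 and (3). For hardness we reduce from Pure-Circuit.

Fix an inverter $N$ and a gate $G$, and define

$$\Gamma=N\circ N,\qquad H(y,y')=G\big(N(\Gamma(y)),\Gamma(y'),0,\dots,0\big).$$

Inverters take positive values. Hence $\Gamma$ is strictly increasing and $H$ is strictly decreasing in each variable. Let $Q$ bound both functions. By continuity, we can choose $0<\gamma<\min\{\mathrm{lo},(\mathrm{hi}-\mathrm{lo})/4\}$ so that

$$a:=\max\{H(\mathrm{hi}-2\gamma,\mathrm{lo}-\gamma),\,H(\mathrm{lo}-\gamma,\mathrm{hi}-2\gamma)\}\ <\ a':=H(\mathrm{lo}+2\gamma,\mathrm{lo}+2\gamma).$$

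Introduce one variable for each node of the circuit. The output of a NOR gate gets the formula $T_{a,a'}\circ H$, applied to the two inputs. With $\mathrm{mid}=(\mathrm{lo}+\mathrm{hi})/2$, the two outputs of a PURIFY gate get

$$P_1=T_{\Gamma(\mathrm{lo}+2\gamma),\,\Gamma(\mathrm{mid})}\circ\Gamma,\qquad P_2=T_{\Gamma(\mathrm{mid}),\,\Gamma(\mathrm{hi}-2\gamma)}\circ\Gamma.$$

These three formulas are guarded and depend only on $\mathcal P$. Apply Lemma 8 and take $\epsilon\le\gamma\lambda/K$.

In an $\epsilon$-weak approximation, each $\xi_i$ is within $\gamma$ of the value of its formula. In particular, $\xi_i\ge\mathrm{lo}-\gamma$. Label node $i$ with 0 if $\xi_i\le\mathrm{lo}+2\gamma$, with 1 if $\xi_i\ge\mathrm{hi}-2\gamma$, and with $\bot$ otherwise.

If both inputs of a NOR gate are labelled 0, then $H\ge a'$ and the output is labelled 1. If some input is labelled 1, then $H\le a$ and the output is labelled 0. At a PURIFY gate, an input labelled 0 or 1 is copied to both outputs. Moreover, an input of at least $\mathrm{mid}$ makes the first output 1, and an input of at most $\mathrm{mid}$ makes the second output 0. So the labels solve the circuit, and Proposition 4 gives hardness.

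The map $P_1$ has a fixed-point in each of $[\mathrm{lo},\mathrm{lo}+\gamma]$ and $[\mathrm{hi}-\gamma,\mathrm{hi}]$, since it maps each of these intervals into itself. The system $\xi_i=P_1(\xi_i)$, $i\le n'$, therefore yields $2^{n'}$ fixed-points with $O(n')$ voters.

Finally, take the system $\xi_1=P_1(\xi_2)$, $\xi_2=P_1(\xi_1)$. Start with $\xi_1=0$ and with $\xi_2$ equal to the budget of the root gate, which is at least $\mathrm{hi}$. Since $P_1$ is level, property 3 shows that the labels 0 and 1 are exchanged every $D$ steps. Thus simple iteration does not converge. ∎

## 5 Critical Weights

For $s\ge2$, let $\mathcal A_s(W)$ be the policy that permits all bundles of size at most $s$, all defaults, and all weights up to $W$. Let $\mathcal E_s(W)$ be its restriction to even-splits.

For either family, $L_{\mathcal P}(\beta)=W^\beta M_s(\beta)$, where $M_s(\beta)$ is the value at $W=1$. So the policy is safe if and only if $W$ is at most

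$$\max_{0<\beta\le1}M_s(\beta)^{-1/\beta}.\tag{4}$$

The maximum is attained. Indeed, $M_s$ is a supremum of continuous functions, so the expression is upper semicontinuous. By (3), it is at least $1/(s-1)$ at $\beta=1$ and tends to 0 as $\beta\to0$.

We write $w_s$ for the value of (4) with arbitrary defaults, and $w_s^{\mathrm{even}}$ for its value with even-splits. By Theorem 1, these are the critical weights, and part 2 of that theorem applies strictly below them.

To evaluate (4), put

$$\tau=\frac1{1+Z},\qquad\theta=\frac{z_0}{p_0+z_0},\qquad t=\tau\sum_{j\ge1}z_j.$$

These numbers lie in $[0,1]$ and satisfy

$$\tau+\theta g+t=1,\qquad(1-p_0)\tau+g+t=1.\tag{5}$$

By (2) and concavity,

$$\Lambda_\beta\le\tau^\beta(1-g)\theta^{1-\beta}+(r\tau g)^\beta t^{1-\beta},\tag{6}$$

with equality when $z_1=\dots=z_r$.

### Small Bundles

**Theorem 9.** *We have $w_2=w_3=w_4=1$, and $w_s<1$ for all $s\ge5$.*

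*Proof.* Example 1 and Theorem 1 give $w_s\le1$. For $s\le4$ it then suffices to show $\Lambda_{1/2}\le1$. By (6),

$$\Lambda_{1/2}\le\sqrt\tau\,\big[(1-g)\sqrt\theta+\sqrt{3gt}\,\big].$$

Suppose $g\le1/2$. Use $\sqrt\theta\le(1+\theta)/2$ and $\sqrt{3gt}\le(3g+t)/2$, and eliminate $t$ by (5). The bracket is then at most

$$\frac{1+\theta}2+g(1-\theta)+\frac{1-\tau}2\le\frac{3-\tau}2,$$

and $\sqrt\tau(3-\tau)/2\le1$ on $[0,1]$.

Suppose $g>1/2$. By (5), $\tau t\le1/4$ and $\tau\theta g\le1/4$, so $\tau\theta\le1/2$. Hence $\Lambda_{1/2}\le(1-g)/\sqrt2+\sqrt{3g}/2$. This bound decreases on $[1/2,1]$, and at $g=1/2$ it equals $(1+\sqrt3)/(2\sqrt2)<1$.

Now let $s\ge5$. Take $r=4$, $p_0=0$ and $z_1=\dots=z_4=az_0/4$, so that $\theta=1$ and $t=ag$. As $z_0\to0$,

$$\Lambda_\beta=\big(1-(1+a)g\big)^\beta\big(1-g+4^\beta a^{1-\beta}g\big)=1+\big(4^\beta a^{1-\beta}-1-\beta(1+a)\big)g+O(g^2).$$

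For $a=2$, the coefficient of $g$ is $2^{1+\beta}-1-3\beta$. It is strictly decreasing on $[0,1]$ and vanishes at 1, so it is positive for $\beta<1$. For $\beta=1$, the choice $a=1$ gives the coefficient 1. Thus $M_s(\beta)>1$ for every $\beta\in(0,1]$. Since the maximum in (4) is attained, $w_s<1$. ∎

### Large Bundles

**Theorem 10.** *As $s\to\infty$,*

$$w_s\sim\frac{e^2}{4}\cdot\frac{\ln^2s}{s(\ln\ln s)^2}\qquad\text{and}\qquad w_s^{\mathrm{even}}\sim e^2\cdot\frac{\ln^2s}{s(\ln\ln s)^2}.$$

*Proof.* Put $\chi=s-1$ for arbitrary defaults and $\chi=s/4$ for even-splits. Let $\beta_s=\ln\ln s/\ln s$. We show that the critical weight is asymptotic to $e^2/(4\chi\beta_s^2)$.

*Estimating $M_s$.* We claim that $r\tau g\le\chi(1-t)^2$. For arbitrary defaults, (5) gives $\tau,g\le1-t$. For even-splits, (5) gives $\frac r{r+1}\tau+g=1-t$, and the claim follows from the inequality of arithmetic and geometric means.

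The claim is sharp for every $t\in(0,1)$, with $r=s-1$ and $z_1=\dots=z_r$. For arbitrary defaults, take $p_0=1$ and let $z_0\to0$. For even-splits and $s\ge3$, take $z_0=1-2/s$, which gives

$$g=\frac{1-t}2,\qquad\tau=\frac{s}{s-1}\,g,\qquad\theta=\frac{s-2}{s-1}\ge\frac12.\tag{7}$$

The function $(1-t)^{2\beta}t^{1-\beta}$ is largest at $t=(1-\beta)/(1+\beta)$. Its value there is $c(\beta)^\beta$, where

$$c(\beta)=\frac{4\beta^2}{(1+\beta)^2}\Big(\frac{1-\beta}{1+\beta}\Big)^{(1-\beta)/\beta},\qquad c(1)=1.$$

We have $c(\beta)\ge\beta^2/e^2$ on $(0,1]$, and $c(\beta)\sim4\beta^2/e^2$ as $\beta\to0$. The first term of (6) lies in $[0,1]$, so

$$(\chi c(\beta))^\beta\le M_s(\beta)\le1+(\chi c(\beta))^\beta.\tag{8}$$

*Lower bound.* Fix $\eta\in(0,1)$. Put $\beta=(1+\eta)\beta_s$ and $W=(1-\eta)/(\chi c(\beta))$. Then $W=s^{-1+o(1)}$, so $W^\beta=(\ln s)^{-1-\eta+o(1)}=o(\beta)$. By (8), for large $s$,

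$$W^\beta M_s(\beta)\le W^\beta+(1-\eta)^\beta\le1-\eta\beta/2.\tag{9}$$

So the critical weight is at least $W$. As $\eta$ is arbitrary, it is at least $(1-o(1))e^2/(4\chi\beta_s^2)$.

*Upper bound.* Now let $W$ be the critical weight, and let $\beta$ attain (4). By (8),

$$W\le\frac1{\chi c(\beta)}.\tag{10}$$

The lower bound gives $W\chi\to\infty$, so $\beta\to0$. It remains to show that $\beta\ge(1-o(1))\beta_s$.

The point (7) is permitted in both families. Take it with $t=1-2\beta$, so that $\tau\ge g=\beta$. Using equality in (6) and $W(s-1)\ge1$, we get for large $s$

$$1\ge W^\beta\Lambda_\beta\ge\frac{1-\beta}2(W\beta)^\beta+\beta^{2\beta}(1-2\beta)\ge\frac{s^{-\beta}}3+1-2\beta\ln\frac e\beta.$$

Hence $s^{-\beta}\le6\beta\ln(e/\beta)$. The left side decreases in $\beta$, and the right side increases on $(0,1]$. At the exponent $(1-\eta)\beta_s$, the two sides are $(\ln s)^{-1+\eta}$ and $(\ln s)^{-1+o(1)}$, so the inequality fails there for large $s$. Thus $\beta>(1-\eta)\beta_s$ eventually, for every fixed $\eta\in(0,1)$, and (10) completes the proof. ∎

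## 6 Generalizations

### Caps That Depend on the Bundle Size

It is tempting to let each delegation of size $j$ use weights up to its own critical value $w_j$. This fails, because different sizes need different exponents.

**Corollary 11.** *Allow bundles of all sizes with arbitrary defaults, and cap the weight of a delegation of size $j$ by $W_j$. The caps $W_j=1/(j-1)$ guarantee a unique fixed-point, and any caps that guarantee this satisfy $W_j=O(1/j)$. Furthermore, for large $s$, the union of the safe policies $\mathcal A_2(1)$ and $\mathcal A_s(w_s)$ is not safe.*

*Proof.* The caps $1/(j-1)$ are safe with $\beta=1$, by (3). Conversely, if the caps guarantee uniqueness, then by Theorem 1 a single $\beta$ serves all sizes. The lower bound in (8) was obtained from bundles of size exactly $s$. So $W_j\le1/((j-1)c(\beta))$ for every $j$.

For the last claim, (3) shows that the exponents certifying $\mathcal A_2(1)$ are bounded away from 0. By (8), an exponent certifying $\mathcal A_s(w_s)$ satisfies $\beta^2\le e^2/((s-1)w_s)$. This tends to 0 by Theorem 10. ∎

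### Committees of Delegates

Köppe et al. [7] also propose delegating a bundle to several voters $u_i$ with weights $\omega_i$, adding $\sum_i\omega_i\mathbf x_{u_i,S}$ to the default. We define the weight of such a delegation as $w=\sum_i\omega_i$.

**Proposition 12.** *Theorem 1 remains true when committees are allowed. In particular, the critical weights do not change.*

*Proof.* The committee acts as one delegate with supports $y_c=\sum_i(\omega_i/w)x_{u_i,c}$. The number $y_c^\beta$ is a weighted $\ell_{1/\beta}$-norm of $(x_{u_i,c}^\beta)_i$, with weights summing to 1. By Minkowski's inequality, forming $\mathbf y$ does not increase distances in the power metric. So the proofs of parts 1 and 2 apply unchanged, as does membership in PPAD. The constructions of part 3 use committees of size one. ∎

### Exact Proportionality with Thresholds, Interpolated (EP-TI)

The other continuous best-response function of [7] is (EP-TI). Let $\mathbf y$ be the delegate's support on the bundle and $Y=\|\mathbf y\|_1$. If $Y\ge1/w$, the response is $\mathbf y$ rescaled to the budget. Otherwise it is $\mathbf y+(1/w-Y)\mathbf d$ rescaled to the budget. Asymptotically, this rule has the same transition.

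**Proposition 13.** *Consider (EP-TI) on instances obeying $\mathcal A_s(W)$.*

1. *If $W>w_s$, then finding an $\epsilon$-weak approximation is PPAD-hard for some constant $\epsilon>0$.*
2. *For every $\eta'>0$ and all sufficiently large $s$, if $W\le(1-\eta')w_s$, then the fixed-point is unique and simple iteration converges to it geometrically.*

*Proof.* When $wY<1$, the (EP-TI) response to $\mathbf y$ equals the (WCC) response to $\mathbf y/(1-wY)$.

For part 1, use the instances from the proof of Theorem 1. No delegated bundle contains $\circ$, so $Y=O(\lambda)$ in every solution. Gates are Lipschitz independently of $\lambda$, so the two responses differ by $O(\lambda^2)$. An $\epsilon$-weak approximation for (EP-TI) therefore satisfies the system of Lemma 8 up to $K\epsilon/\lambda+O(\lambda)$. This is at most $\gamma$ if we choose first $\lambda$ and then $\epsilon$ small enough.

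For part 2, it suffices to treat the pair $(W,\beta)$ of (9), with $\eta$ small in terms of $\eta'$. In the coordinates $u_j=y_j^\beta$, the domain $\{\mathbf y\ge\mathbf 0:Y\le1\}$ is convex. In these coordinates, the $j$-th component of $\mathbf y\mapsto\mathbf y/(1-wY)$ has a gradient of $\ell_1$-norm

$$(1-wY)^{-\beta}\Big(1+\frac{w\,y_j^\beta}{1-wY}\sum_iy_i^{1-\beta}\Big)\le(1-W)^{-\beta}\Big(1+\frac{Ws^\beta}{1-W}\Big)=1+s^{-1+o(1)}.$$

By (9), on the set of solutions the (EP-TI) best-response function has $\rho_\beta$-Lipschitz constant at most $(1-\eta\beta/2)(1+s^{-1+o(1)})$. This is below 1 for large $s$. ∎

## 7 Outlook

We determined which caps on trust ensure that delegated cumulative ballots have a single resolution under (WCC). For a platform, two simple rules follow. It may limit bundles to four candidates and weights to 1. Alternatively, it may allow every bundle $S$ and limit its weight to $1/(|S|-1)$. The first cap is exactly optimal, and the second has the optimal order of decay.

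These are worst-case guarantees. The instances we build just above the critical weight are large and use very small budgets. It would be useful to know how much more trust is safe when budgets are bounded from below, or when delegations are random. We also leave open the exact critical weights of (EP-TI) for small bundles. Finally, at the critical weight itself our algorithm is polynomial in $1/\epsilon$, and we do not know whether time polynomial in $\log(1/\epsilon)$ is possible there.

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] J. D. Biggins. Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, 14:630–636, 1977.

[3] M. Brill and N. Talmon. Pairwise liquid democracy. In *Proceedings of IJCAI*, 2018.

[4] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *Proceedings of FOCS*, 2022. arXiv:2209.15149.

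[5] M. Edelstein. On fixed and periodic points under contractive mappings. *Journal of the London Mathematical Society*, 37:74–79, 1962.

[6] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[7] M. Köppe, M. Koutecký, K. Sornat, and N. Talmon. Fine-grained liquid democracy for cumulative ballots. arXiv:2208.14441, 2022. Conference version in *Proceedings of AAMAS*, 2024.

[8] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. In *Proceedings of SODA*, 2013.

[9] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[10] A. Sly. Computational transition at the uniqueness threshold. In *Proceedings of FOCS*, 2010.

[11] D. Weitz. Counting independent sets up to the tree threshold. In *Proceedings of STOC*, 2006.
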